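# Every Smooth Sequence Model Has an Attention Budget: A Sharp Law for the Repeated Token Phenomenon

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer that reads a long run of one token loses track of the text before it. Existing proofs of this collapse start from the normalized weights of attention, leaving open whether another design could avoid it. We show that smoothness alone forces such a normalization. Consider any map from $n$ token embeddings in a bounded convex set to a Euclidean space, with derivatives up to order $r>1$ bounded by $M$ in the maximum norm over positions. We prove that every input has a probability distribution on positions such that rewriting positions of total mass $\delta$ moves the output by $O(M/\log^{r-1}(e/\delta))$. The bound is independent of length and dimension, and its rate is optimal. Consequently, a fixed-depth, uniformly Lipschitz decoder with any permutation-invariant attention rule forgets a fixed prefix whenever $M=o(\log^{r-1}n)$. We give a modification of softmax that retrieves a marked token at every length with $M=O(\log^{r-1}n)$. Finally, we show that the least $M$ needed for a nonconstant total Boolean task of decision-tree depth $D$ is $\Theta(\log^{r-1}(eD))$.

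## 1 Introduction

Large language models (LLMs) that solve difficult tasks can still be derailed by one word repeated many times. Nasr et al. (2023) used this failure to extract training data. Yona et al. (2025) traced it to attention sinks (Xiao et al., 2024): the circuit that recognizes the first token of a text also fires late in a long run of identical tokens. Their mathematical explanation is a collapse. Under softmax attention, the state at the end of the run converges to the state that the token would have with no prefix. They patch the affected neurons, note that an underlying vulnerability remains, and expect the collapse to depend little on the architecture.

Can a redesign remove the vulnerability, and at what cost? The known proofs cannot say, because they begin with the formula for attention, an average in which every weight is $O(1/n)$.

In this paper we assume no formula. We assume only that the model has bounded derivatives when all token embeddings are perturbed at once. We show that such a model has a unit budget of attention to divide among its positions, whether or not it contains an attention layer. A Lipschitz bound does not force this, but any Hölder continuity of the gradient does.

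We make three contributions.

1. **Attention Budget.** For arbitrary smooth models on bounded convex domains, we prove that the effect of an edit is controlled by its mass under one distribution on positions, and we find the optimal rate (Section 4.1).
2. **Collapse Beyond Softmax.** At fixed depth and Lipschitz constant, we prove that every smooth permutation-invariant attention rule forgets a prefix, whatever text follows it (Sections 4.3 and 5.2).
3. **Optimal Mitigation.** We determine, up to constants, how large the derivatives must be to retrieve a marked token or to compute any total Boolean function (Section 5.3).

## 2 Related Work

We review results on the collapse, proposed remedies, and the analysis that our proofs build on.

### 2.1 Repeated Tokens and Dispersion

Hahn (2020), Veličković et al. (2024) and Barbero et al. (2024) showed in several settings that softmax attention loses sensitivity to single tokens. Yona et al. (2025) identified the limit of a repeated token. Their multilayer induction tracks only the last position, although each layer reads all positions. Pasten et al. (2025) control all positions, for normalized averages with continuous positive weights and compact positional encodings. Xiang (2026) obtains the rate $O(k(\log n)^{L-1}/n)$ for a $k$-token prompt and $L$ softmax layers with bounded logits. All these results assume that attention is a weighted average.

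### 2.2 Sharper Attention

Multiplying logits by $\log n$ counteracts dispersion (Chiang and Cholak, 2022; Nakanishi, 2025), and this scale is critical in the softmax model of Chen et al. (2025). Epasto et al. (2020) and Samakhoana and Grimmer (2025) prove logarithmic lower bounds for soft approximations of the maximum. Our lower bounds need neither convexity nor closeness to the maximum.

### 2.3 Smooth Functions in the Maximum Norm

Wells (1969) showed that the space $c_0$ has no bump function with bounded second derivative, by moving a shrinking set of coordinates upward in small steps. Our first lemma descends from this idea. Hájek (1998) and Choi, Hájek and Lee (2013) proved weak sequential continuity of uniformly smooth maps on $c_0$ and on $\mathcal L_\infty$-spaces. These are the qualitative precursors of Theorem 4.1. To our knowledge, its dimension-free form with the optimal rate is new.

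We also borrow truncation and iteration from proofs of Grothendieck's inequality, and a minimax step from Pietsch domination (see Pisier, 2012) and fractional block sensitivity (Tal, 2013). Bouland et al. (2026, Appendix B) extend functions on the Boolean cube using disjoint bumps built from a smoothed maximum. Our constructions in Section 5.3 use the same device.

## 3 Preliminaries

### 3.1 Smooth Sequence Models

Embeddings lie in a compact convex set $K$ of a finite-dimensional normed space. We scale the norm so that $K$ has diameter at most 1. A *model* is any map $F$ from $K^n$ to a Euclidean space. We measure perturbations by $\|h\|_\infty=\max_i\|h_i\|$, and derivatives by the corresponding multilinear operator norms.

Fix a real $r>1$ and put $s=\lceil r\rceil-1$. We call $F$ **$(r,M)$-smooth** if it is $C^s$ near $K^n$ and, for all $x,y\in K^n$,
$$\|D^jF(x)\|\le M\quad(1\le j\le s),\qquad \|D^sF(x)-D^sF(y)\|\le M\|x-y\|_\infty^{r-s}.$$
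For $r=2$, this says that the gradient is bounded and Lipschitz. These are the input sensitivity and sharpness that Large et al. (2024) track in order to scale optimization.

A fixed stack of softmax layers, summable convolutions, and smooth MLPs and normalizations is $(r,M)$-smooth with $M$ independent of $n$. Indeed, each layer has length-independent derivative bounds on bounded sets, and the chain rule applies.

Our rate is the increasing function
$$\omega(t)=\big(\log(e/t)\big)^{1-r}\quad(0<t\le1),\qquad \omega(0)=0 .$$
Throughout, $C$ and $c$ denote positive constants that depend only on $r$.

### 3.2 Attention Rules and Decoders

An *attention rule* is any map $A:K^i\to\mathbb R^{d'}$ that is invariant under permutations of its arguments. A *decoder* starts from embeddings $h^0_1,\dots,h^0_n$ and computes, for $\ell=1,\dots,L$,
$$u_{ij}=\phi^\ell_{ij}(h_i^{\ell-1},h_j^{\ell-1})\in K,\qquad h_i^\ell=\Psi^\ell_i\big(h_i^{\ell-1},A^\ell_i(u_{i1},\dots,u_{ii})\big).$$
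The message $u_{ij}$ may contain the queries, keys and values of all heads, together with bounded positional information such as rotary embeddings (RoPE). The decoder can therefore use word order. Each rule may depend arbitrarily on the length $i$.

The decoder is *$\Lambda$-Lipschitz* if every $\phi$ and $\Psi$ is $\Lambda$-Lipschitz in each argument, and every $A$ is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$. Only the rules will need higher smoothness, so ReLU MLPs are allowed.

## 4 Analysis of Repeated Token Collapse

We state the general law, explain its mechanism, and then apply it to decoders. Complete proofs are in Appendix A.

### 4.1 The Attention Budget

**Theorem 4.1.** *Let $F$ be $(r,M)$-smooth on $K^n$. For every $x\in K^n$ there is a probability distribution $\nu_x$ on $\{1,\dots,n\}$ such that, for all $y\in K^n$,*
$$\|F(y)-F(x)\|\le CM\,\omega\Big(\sum_{i=1}^n\nu_x(i)\,\|y_i-x_i\|\Big).$$
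*In particular, any rewriting of a set $B$ of positions moves the output by at most $CM\omega(\nu_x(B))$.*

The same distribution serves for all edits, including edits chosen with knowledge of it. The constant does not depend on the length or on the input and output dimensions.

**A smooth model can protect only boundedly many positions.** Among $m$ disjoint sets, one has mass at most $1/m$. This gives the following.

**Corollary 4.2.** *Let $F$ be $(r,M)$-smooth. Among any edits of an input on pairwise disjoint sets of positions, at most $\exp\big((CM/\varepsilon)^{1/(r-1)}\big)$ move the output by $\varepsilon$ or more.*

For example, write an instruction into one of many disjoint windows of a long repetition. If $M$ is independent of the length, the instruction has effect below $\varepsilon$ in all but a bounded number of windows, whatever the architecture.

**The rate is optimal.** The mellowmax operator of Asadi and Littman (2017) attains it.

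**Proposition 4.3.** *Let $1\le k<n$ and $\beta=2\log(en/k)$. The rule*
$$A(u)=\beta^{-1}\log\Big(\frac1n\sum_j e^{\beta u_j}\Big),\qquad u\in[0,1]^n,$$
*is 1-Lipschitz and $(r,C/\omega(k/n))$-smooth. Starting from $u=0$, raising any $k$ inputs to 1 raises $A$ by at least $1/2$.*

Under any distribution, some $k$ positions have mass at most $k/n$. So Theorem 4.1 is tight up to constants, and it fails for models that are merely Lipschitz.

### 4.2 The Mechanism

**Small moves can hide a large edit.** Suppose one token is moved from $a$ to $b$ in a long run of $a$. We gradually randomize the other tokens along the segment from $a$ to $b$, in $N$ steps of size about $1/N$. Each step preserves low-order moments, so it changes the mean output by only $O(MN^{-r})$. At the end, a fraction $e^{-O(N)}$ of the tokens has reached $b$. For $N$ a small multiple of $\log n$, there are so many that one more typically goes unnoticed. The total cost is $O(MN^{1-r})$.

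**Overlapping edits can be reduced to disjoint ones.** To obtain a single distribution $\nu_x$, we must also handle edits that overlap. Positions shared by two edits can be interpolated smoothly. Positions shared by three or more are so rare that they form a much smaller instance of the same problem. Iterating gives a convergent series.

### 4.3 Linking the Budget to Repeated Tokens

Theorem 4.1 lets a model spend its budget on the first position. An attention rule cannot do so, even when the first token has a distinctive key.

**Proposition 4.4.** *Every $(r,M)$-smooth attention rule on $K^n$ satisfies*
$$\|A(u)-A(u')\|\le CM\,\omega\Big(\frac1n\sum_i\|u_i-u'_i\|\Big).$$

Thus dispersion follows from smoothness and symmetry. It persists through depth at the same rate.

**Theorem 4.5.** *Consider an $L$-layer $\Lambda$-Lipschitz decoder whose rules $A_i^\ell$, $i\le n$, are $(r,M)$-smooth. Let $1\le k<n$. Take two inputs of length $n$ that are arbitrary in their first $k$ positions and whose embeddings are within $\rho$ at every later position. Their last states satisfy*
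$$\|h^L_n-\tilde h^L_n\|\le C_{r,L,\Lambda}\big(\rho+M\omega(k/n)\big).$$

Here $M$ may depend on $n$. For fixed $k,L,\Lambda$ and $\rho=0$, the prefix is forgotten whenever $M=o(\log^{r-1}n)$. A one-layer decoder built from Proposition 4.3 shows that this threshold is sharp.

### 4.4 Findings

Table 1 compares what different assumptions imply at fixed depth.

| Assumption on attention | Worst-case effect of a $k$-token prefix | Source |
|---|---|---|
| Lipschitz | does not decay | Proposition 4.3 |
| Bounded, Lipschitz gradient | $\Theta(1/\log(en/k))$ | Proposition 4.3, Theorem 4.5 |
| $(r,M)$-smooth, $M$ fixed | $\Theta(1/\log^{r-1}(en/k))$ | Proposition 4.3, Theorem 4.5 |
| Softmax, bounded logits | $O(k(\log n)^{L-1}/n)$ | Xiang (2026) |

*Table 1: The first three rows give the worst case over all rules in the class.*

## 5 Attack and Mitigation

### 5.1 Surface-level mitigation

Filtering out repetitions does not prevent forgetting, because Theorem 4.5 holds for every continuation. Replacing softmax by another uniformly smooth rule does not prevent it either. In fact, such a rule sees only finitely many averages.

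**Corollary 5.1.** *Given $K,r,M$ and $\varepsilon>0$, there are $\eta>0$ and a smooth feature map $\Phi:K\to\mathbb R^q$ with the following property. For every $n$ and every $(r,M)$-smooth attention rule on $K^n$,*
$$\Big\|\frac1n\sum_i\Phi(u_i)-\frac1n\sum_i\Phi(u'_i)\Big\|_1\le\eta\quad\Longrightarrow\quad\|A(u)-A(u')\|\le\varepsilon .$$

One head of uniform attention over the features $\Phi$ computes these averages. The passage from continuity in the mean to finitely many averages is as in Bueno and Hylton (2021). The new point is that smoothness implies this continuity.

### 5.2 Attack extension

Call a decoder *stationary* if, on a constant input $a,\dots,a$, every position has the state of the one-token input $a$. This holds when attention returns a convex combination of values and position enters only through the weights, as with RoPE. Comparing with a constant input in Theorem 4.5 gives the following.

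**Corollary 5.2.** *Assume also that the decoder of Theorem 4.5 is stationary. After any $k$-token prefix, append $n-k$ tokens whose embeddings are within $\rho$ of $a$. The last state is within $C_{r,L,\Lambda}(\rho+M\omega(k/n))$ of the state of the one-token input $a$.*

For $\rho=0$, this extends the convergence theorem of Yona et al. to every smooth rule. Any Lipschitz sink neuron that fires with a margin on the lone token $a$ also fires at the end of a long enough run. For small $\rho>0$, the same holds without exact repetition. This is a form of their cluster attack, with clusters defined by embedding distance.

### 5.3 Attack mitigation

Retrieval at every length is possible, and its cost can be determined. Let each message $(p_j,z_j,v_j)\in[0,1]^3$ contain a priority, a logit and a value. Other bounded ranges change only the constants. Let $O$ be the usual softmax average of the values, and define
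$$S_\beta(x)=\beta^{-1}\log\sum_i e^{\beta x_i}.$$
Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1/8]$ and 1 on $[1/2,\infty)$. For $n\ge2$ and $\beta=8\log(en)$, set
$$A^*=O+\sum_j\psi\big(p_j-S_\beta((p_i)_{i\ne j})\big)\,(v_j-O).$$

**Theorem 5.3.** *The rule $A^*$ returns a convex combination of the values. It equals softmax unless one priority exceeds all others by more than $1/8$. It equals $v_j$ if $p_j$ exceeds all others by at least $3/4$. It is $C$-Lipschitz and $(r,C\log^{r-1}(en))$-smooth.*

*Conversely, every $(r,M)$-smooth attention rule with this retrieval property has $M\ge c\log^{r-1}(en)$.*

Only the largest priority needs its gate evaluated, so the rule takes $O(n)$ operations per query. Its second derivative is $O(\log n)$. By comparison, softmax with logits scaled by $2\log n$ has second derivative of order $\log^2 n$, attained when two leading logits nearly tie.

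**The cost of any Boolean task.** For $f:\{0,1\}^n\to\{0,1\}$, let $D(f)$ be the least depth of a decision tree computing $f$. Let $M_r(f)$ be the infimum of those $M$ for which some $(r,M)$-smooth $F:[0,1]^n\to\mathbb R$ satisfies $|F-f|\le1/3$ on $\{0,1\}^n$. No architecture is prescribed.

**Theorem 5.4.** *For every nonconstant $f$,*
$$c\,\log^{r-1}\big(eD(f)\big)\le M_r(f)\le C\log^{r-1}\big(eD(f)\big).$$

This separates two kinds of defense. Reading a fixed number of known positions has bounded cost, and the patch of Yona et al. likewise selects positions by index. The circuit they found instead asks whether any earlier token differs from the current one. Even over two tokens, that task has $D=n$ for $n\ge2$. No family of models with length-independent smoothness solves it at all lengths.

## 6 Limitations

First, $M$ bounds derivatives on all of $K^n$, including embeddings between actual tokens. Hard attention and discrete routing fall outside this assumption.

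Second, Theorem 4.5 needs symmetric rules with bounded messages. Models with unbounded position biases or recurrent layers are covered only by the results for general models, and only when they are smooth. Some such restriction is necessary, since $F(x)=x_1$ is smooth and never forgets.

Third, our rates are optimal over a class of models. Softmax itself forgets faster asymptotically, and we do not predict the repetition counts observed in trained LLMs. The distribution $\nu_x$ need not equal any attention map inside the model.

Finally, we do not explain training data leakage, and we have not tested $A^*$ in training.

## 7 Discussion and Future Work

The repeated token collapse is a consequence of smoothness. Within the decoders studied here, no change of normalization removes it while derivatives stay bounded. A remedy must privilege particular positions, give up uniform smoothness, or let the depth or Lipschitz constants grow. For retrieval by content, a second derivative of order $\log n$ is necessary and sufficient.

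Two questions follow. Can $\nu_x$ be estimated efficiently in a trained model, as an attribution that bounds the effect of every edit? And does the lower curvature of $A^*$ make it easier to train than scaled softmax?

## A Proofs

Put $R=\lceil r\rceil$. If $F$ is $(r,M)$-smooth and $T_x$ is its Taylor polynomial of degree $R-1$ at $x$, then
$$\|F(y)-F(x)\|\le M\|y-x\|_\infty\le M,\qquad \|F(y)-T_x(y)\|\le M\|y-x\|_\infty^r. \tag{1}$$
We also use, for $0\le t\le 1$ and $b\ge1$,
$$\omega(t^{1/b})\le b^{r-1}\omega(t),\qquad t^{1/4}\le C\omega(t). \tag{2}$$

### A.1 Disjoint edits

For an integer $N\ge R$, let $\lambda_N$ be uniform on $\{0,1/N,\dots,(R-1)/N\}$. We write $\mathbb E_\mu g$ for the mean of $g$ when its coordinates are independent with law $\mu$.

**Lemma A.1.** *There is a finitely supported distribution $\mu_N$ on $[0,1]$ with $2^{-RN}\le\mu_N(\{1\})<1$ such that, for every $m$ and every $(r,M)$-smooth $g$ on $[0,1]^m$,*
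$$\|\mathbb E_{\mu_N}g-\mathbb E_{\lambda_N}g\|\le CMN^{1-r}.$$

*Proof.* For $0\le l\le N-R$, let $\sigma_l^+$ give mass $2^{1-R}\binom Ra$ to $(l+a)/N$ for each $a\in\{0,\dots,R\}$ with $R-a$ even. Define $\sigma_l^-$ in the same way with $R-a$ odd. Both are probability distributions. Their moments of order below $R$ agree, because the $R$-th finite difference annihilates polynomials of degree below $R$.

Set $\pi_0=\lambda_N$. Suppose $\pi_l$ has support $\{0,1/N,\dots,(l+R-1)/N\}$ and smallest atom $w_l$. Define
$$\pi_{l+1}=\pi_l+\frac{w_l}{2}(\sigma_l^+-\sigma_l^-).$$
The support of $\sigma_l^-$ lies in that of $\pi_l$, so each old atom keeps mass at least $w_l/2$. The new atom $(l+R)/N$ has mass $2^{-R}w_l$. Hence $w_{l+1}\ge2^{-R}w_l$. The distribution $\mu_N=\pi_{N-R+1}$ charges every grid point, and
$$\mu_N(\{1\})\ge R^{-1}2^{-R(N-R+1)}\ge2^{-RN}.$$

To compare consecutive distributions, put $p=w_l/2$ and write
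$$\pi_l=(1-p)\tau+p\sigma_l^-,\qquad \pi_{l+1}=(1-p)\tau+p\sigma_l^+,$$
where $\tau$ is a probability distribution. Select each coordinate independently with probability $p$, and draw the unselected coordinates from $\tau$. Condition on the selection and on these draws.

Expand $g$ at the point where all selected coordinates equal $l/N$. The selected coordinates are independent, so the Taylor polynomial has the same mean under $\sigma_l^+$ and $\sigma_l^-$. By (1), each remainder is at most $M(R/N)^r$. Thus
$$\|\mathbb E_{\pi_{l+1}}g-\mathbb E_{\pi_l}g\|\le2M(R/N)^r.$$
Summing over at most $N$ steps proves the lemma. ∎

**Lemma A.2.** *If $f$ is $(r,M)$-smooth on $[0,1]^m$, $m\ge2$, and $e_j$ are the standard basis vectors, then*
$$\frac1m\sum_{j=1}^m\|f(e_j)-f(0)\|\le CM\omega(1/m).$$

*Proof.* Let $N$ be the largest multiple of $R\cdot R!$ with $2^{RN}\le\sqrt m$. If $N=0$, then $m\le C$ and (1) suffices. Otherwise $N\ge(\log_2m)/(4R)$, and $N/a$ is an integer at least $R$ for $a=1,\dots,R$.

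Put $c_a=(-1)^{a+1}\binom Ra$. Every polynomial $P$ of degree below $R$ satisfies $P(0)=\sum_{a=1}^Rc_aP(a)$. Let $g$ be $(r,M)$-smooth on a unit cube, and let $U$ have independent coordinates uniform on $\{0,\dots,R-1\}$. Apply the identity to $a\mapsto T_0(aU/N)$. Since $\|aU/N\|_\infty\le R^2/N\le1$, (1) gives
$$\Big\|g(0)-\sum_ac_a\,g(aU/N)\Big\|\le CMN^{-r}.$$
The coordinates of $aU/N$ have law $\lambda_{N/a}$. Taking expectations and using Lemma A.1,
$$\Big\|g(0)-\sum_ac_a\,\mathbb E_{\mu_{N/a}}g\Big\|\le CMN^{1-r}. \tag{3}$$

Apply (3) to $f$, and to $f$ with its $j$-th coordinate fixed at 1. Subtracting gives
$$\|f(e_j)-f(0)\|\le CMN^{1-r}+\sum_a|c_a|\,\|\Delta_j^a\|, \tag{4}$$
where $\Delta_j^a=\mathbb E[f(X)\mid X_j=1]-\mathbb Ef(X)$ and $X$ has independent coordinates of law $\mu_{N/a}$.

Fix $a$ and put $p=\mu_{N/a}(\{1\})\ge m^{-1/2}$. The variables $\xi_j=(\mathbf 1[X_j=1]-p)/\sqrt{p(1-p)}$ are orthonormal, and
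$$\Delta_j^a=\sqrt{(1-p)/p}\;\mathbb E\big[\xi_j\,(f(X)-f(0))\big].$$
Bessel's inequality, applied to each output coordinate, gives
$$\sum_j\|\Delta_j^a\|^2\le p^{-1}\,\mathbb E\|f(X)-f(0)\|^2\le M^2/p.$$
By Cauchy–Schwarz, $m^{-1}\sum_j\|\Delta_j^a\|\le M/\sqrt{pm}\le Mm^{-1/4}$. Average (4) over $j$ and use (2). ∎

### A.2 Overlapping edits and the budget

**Lemma A.3.** *Let $F$ be $(r,M)$-smooth on $K^n$ and $x\in K^n$. Let $Y\in K^n$ be a finitely supported random input with $\Pr(Y_i\ne x_i)\le\delta\le1$ for every $i$. Then*
$$\mathbb E\|F(Y)-F(x)\|\le C_0M\omega(\delta),$$
*where $C_0$ depends only on $r$.*

*Proof.* Fix $F$. Let $E(\delta)$ be the supremum of the left side over all admissible pairs $(x,Y)$. By (1), $E(\delta)\le M\min(1,n\delta)$. We may therefore assume $0<\delta\le1/16$.

Put $m=\lfloor\delta^{-1/4}\rfloor$, so $m\ge2$ and $m\ge\delta^{-1/8}$. Draw independent copies $Y^1,\dots,Y^m$ of $Y$. Call a position *crowded* if at least three copies differ from $x$ there. Let $\tilde Y^j$ be $Y^j$ with all crowded positions reset to their values in $x$.

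*Resetting costs little.* Condition on $Y^1=y$. The input $\tilde Y^1$ differs from $y$ at position $i$ only if at least two other copies change $i$. This has probability at most $m^2\delta^2\le\delta^{3/2}$. The definition of $E$, with base point $y$, gives
$$\mathbb E\|F(\tilde Y^1)-F(Y^1)\|\le E(\delta^{3/2}). \tag{5}$$

*The reset edits fit into one cube.* Fix all the copies. For $t\in[0,1]^m$, define $z(t)\in K^n$ position by position.

- If $i$ is crowded or no copy changes it, set $z_i(t)=x_i$.
- If only copy $j$ changes it, set $z_i(t)=x_i+t_j(Y^j_i-x_i)$.
- If exactly the copies $j$ and $k$ change it, set
$$z_i(t)=x_i+t_j(1-t_k/2)(Y_i^j-x_i)+t_k(1-t_j/2)(Y_i^k-x_i).$$

In the last case the two coefficients are nonnegative with sum $t_j+t_k-t_jt_k\le1$, so $z_i(t)\in K$. Moreover, $z(0)=x$ and $z(e_j)=\tilde Y^j$. In maximum norms, $\|Dz\|\le3$, $\|D^2z\|\le2$ and $D^3z=0$.

By the chain rule, each derivative of $F\circ z$ of order below $R$ is a sum of at most $C$ terms. Each term is a derivative of $F$, evaluated at $z(t)$, applied to derivatives of $z$. These factors are bounded and $(r-s)$-Hölder on the cube, with constants at most $CM$ for $F$ and $C$ for $z$. Hence $F\circ z$ is $(r,CM)$-smooth.

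Lemma A.2 and (2) now give
$$\frac1m\sum_j\|F(\tilde Y^j)-F(x)\|\le CM\omega(1/m)\le CM\omega(\delta).$$
The $\tilde Y^j$ have the same law. Taking expectations and adding (5),
$$E(\delta)\le CM\omega(\delta)+E(\delta^{3/2}).$$

Iterate along $\delta_j=\delta^{(3/2)^j}$. Since $\delta\le1/16$, we have $\omega(\delta_j)\le2^{r-1}(2/3)^{j(r-1)}\omega(\delta)$, which is summable because $r>1$. The remainder $E(\delta_j)\le Mn\delta_j$ tends to zero. ∎

**Proof of Theorem 4.1.** Fix $x$.

*One scale.* Fix $0<\delta<1$. Call a set $B$ *influential* if some input $y^B$, equal to $x$ outside $B$, satisfies $\|F(y^B)-F(x)\|>C_0M\omega(\delta)$. We claim that some distribution on positions gives every influential set mass greater than $\delta$.

This is trivial if no set is influential. Otherwise, if the claim fails, the minimax theorem for finite games gives a random influential set $B$ with $\Pr(i\in B)\le\delta$ for every $i$. Then $Y=y^B$ contradicts Lemma A.3.

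*All scales.* Let $\nu^j$ be such a distribution for $\delta_j=\exp(-2^j)$, and put $\nu_x=\sum_{j\ge1}2^{-j}\nu^j$. Suppose $y=x$ outside $B$, and write $t=\nu_x(B)$. If $t\le\delta_j^2$, then $\nu^j(B)\le2^j\delta_j^2\le\delta_j$, so
$$\|F(y)-F(x)\|\le C_0M\omega(\delta_j).$$
For $0<t\le\delta_1^2$, take the largest such $j$. Then $t>\delta_j^4$, and (2) gives
$$\|F(y)-F(x)\|\le CM\omega(\nu_x(B)). \tag{6}$$
For $t=0$, let $j\to\infty$. For $t>\delta_1^2$, (6) follows from (1).

*General edits.* For arbitrary $y$, put $t=\sum_i\nu_x(i)\|y_i-x_i\|$ and $B=\{i:\|y_i-x_i\|>\sqrt t\}$. Then $\nu_x(B)\le\sqrt t$. Change $x$ to $y$ first on $B$ and then elsewhere. By (6), (1) and (2), the output moves by at most
$$CM\omega(\sqrt t)+M\sqrt t\le CM\omega(t). \qquad ∎$$

### A.3 Attention rules and decoders

**Proof of Proposition 4.4.** First suppose that $u$ and $u'$ differ on a set $B$ of $k\ge1$ positions. We show that
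$$\|A(u)-A(u')\|\le CM\omega(k/n). \tag{7}$$
If $k>n/4$, this follows from (1). Otherwise, let $B'$ consist of the $k$ positions outside $B$ that are lightest under $\nu_u+\nu_{u'}$. Their total mass is at most $2k/(n-k)\le4k/n$.

Form $w$ from $u$ by writing the entries $(u'_i)_{i\in B}$ into $B'$. Form $w'$ from $u'$ by writing $(u_i)_{i\in B}$ into $B'$. These sequences are permutations of each other, so $A(w)=A(w')$. By Theorem 4.1, both $\|A(w)-A(u)\|$ and $\|A(w')-A(u')\|$ are at most $CM\omega(4k/n)\le CM\omega(k/n)$. This proves (7).

For general $u,u'$, repeat the last step of the preceding proof with the uniform distribution, using (7) in place of (6). ∎

**Proof of Theorem 4.5.** Put $q=(n/k)^{1/(L+1)}>1$ and $n_\ell=kq^\ell$, so that $n_L<n$. Let
$$\epsilon_\ell=\max_{n_\ell<i\le n}\|h_i^\ell-\tilde h_i^\ell\|.$$
Then $\epsilon_0\le\rho$.

Fix $\ell\ge1$ and $i>n_\ell$. For $j>n_{\ell-1}$, the messages $u_{ij}$ of the two runs differ by at most $2\Lambda\epsilon_{\ell-1}$. Replacing all these messages moves $A_i^\ell$ by at most $2\Lambda^2\epsilon_{\ell-1}$.

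At most $n_{\ell-1}<i/q$ messages remain. By (7) and (2), replacing them moves $A_i^\ell$ by at most
$$CM\omega(1/q)\le C(L+1)^{r-1}M\omega(k/n).$$
Applying $\Psi_i^\ell$ yields
$$\epsilon_\ell\le(\Lambda+2\Lambda^3)\,\epsilon_{\ell-1}+C\Lambda(L+1)^{r-1}M\omega(k/n).$$
Iterating $L$ times proves the theorem. ∎

**Proof of Corollary 5.1.** Choose $\eta\le1/2$ with $CM\omega(2\eta)\le\varepsilon$. Let $\Phi_1,\dots,\Phi_q$ be a smooth partition of unity on $K$ whose supports have diameter at most $\eta$.

Split the empirical measures of $u$ and $u'$ into $q$ pieces using these functions. Match as much mass as possible within each piece, at distance at most $\eta$. The unmatched mass is at most $\eta/2$ and can be matched at distance at most 1. This coupling has mean distance at most $2\eta$.

By Birkhoff's theorem, some permutation $\pi$ satisfies $n^{-1}\sum_i\|u_i-u'_{\pi(i)}\|\le2\eta$. Apply Proposition 4.4. ∎

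### A.4 Constructions and matching lower bounds

Let $\beta\ge1$. For $m$ arguments,
$$\max_i x_i\le S_\beta(x)\le\max_i x_i+\beta^{-1}\log m. \tag{8}$$
The derivative $D^jS_\beta(x)[h^1,\dots,h^j]$ equals $\beta^{j-1}$ times the joint cumulant of $h^1_I,\dots,h^j_I$, where $I$ has law $\operatorname{softmax}(\beta x)$. A joint cumulant of variables bounded by 1 is bounded in terms of $j$ alone. Hence $G=S_\beta$ satisfies
$$\|D^jG\|\le C\beta^{j-1}\qquad(1\le j\le R). \tag{9}$$
By the chain and product rules, property (9) is preserved by composition with $\psi$, and by sums and products of a bounded number of bounded functions.

Any $G$ satisfying (9) is $C$-Lipschitz. It is also $(r,C\beta^{r-1})$-smooth, because
$$\|D^sG(x)-D^sG(y)\|\le C\beta^{s-1}\min(1,\beta\|x-y\|_\infty)\le C\beta^{r-1}\|x-y\|_\infty^{r-s}.$$

**Proof of Proposition 4.3.** The rule equals $S_\beta$ minus a constant. Its gradient is a probability vector, so it is 1-Lipschitz, and (9) gives the smoothness bound. It vanishes at 0. With $k$ inputs equal to 1, it is at least $1-\beta^{-1}\log(n/k)\ge1/2$. ∎

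**Proof of Theorem 5.3.** By (8), the $j$-th gate vanishes unless $p_j$ exceeds every other priority by more than $1/8$. If the lead is at least $3/4$, the argument of $\psi$ is at least $5/8$, so the gate equals 1. The gates have disjoint closed supports, and near each point at most one term of the sum is present. This proves the claims about the output.

The softmax average is $O=DS_1(z)[v]$, so its derivatives up to order $R$ are bounded by $C$. Each gate satisfies (9). Since at most one gate is present locally, $A^*$ satisfies (9) as well.

For the converse, give one message priority 1 and all others priority 0. Changing that message's value from 0 to 1 changes the output by 1. By (7), $1\le CM\omega(1/n)$. ∎

**Proof of Theorem 5.4.** Write $D=D(f)$.

*Lower bound.* The block sensitivity $b$ of $f$ is the largest number of disjoint sets of bits, at a single input, such that flipping any one set changes $f$. Beals et al. (2001) prove that $D\le b^3$ for every total Boolean function. Each of these $b$ flips changes $F$ by at least $1/3$. One of the sets has budget at most $1/b$. By Theorem 4.1 and (2),
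$$1/3\le CM\omega(1/b)\le CM\omega(1/D).$$

*Upper bound.* Take a decision tree of depth $D$ and put $\beta=8\log(eD)$. A leaf $\ell$ specifies bits $x_i=b_i$ for a nonempty set $I_\ell$ of at most $D$ positions. Let $g_\ell(x)$ be $S_\beta$ applied to the functions $|x_i-b_i|$, $i\in I_\ell$. These functions are affine on the cube, and we use their affine extensions outside it. Define
$$F(x)=\sum_{\ell\text{ labelled }1}\psi\big(5/8-g_\ell(x)\big).$$
By (8), a Boolean input has $g_\ell\le1/8$ if it reaches $\ell$, and $g_\ell\ge1$ otherwise. Thus $F=f$ on Boolean inputs.

Two distinct leaves disagree on some bit, so $g_\ell+g_{\ell'}\ge1$ everywhere. A term and all its derivatives vanish wherever $g_\ell\ge1/2$. At each point, therefore, at most one term contributes to the derivatives of $F$. Each term satisfies (9), so $F$ does too, and $F$ is $(r,C\log^{r-1}(eD))$-smooth. ∎
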